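# Recovering the Jacobian from a typical local run of Broyden's method and of the Broyden–like method

Claude

*Autonomous unpublished manuscript*

**Abstract** The matrices of Broyden's method need not approach the Jacobian at the root. We prove that a typical run near a regular root of a $C^2$ mapping nevertheless determines this Jacobian, through an explicit formula that requires no further function values. The system may contain $n-d$ linear equations that are initialized exactly and satisfied by the starting point. The Jacobian is then recovered on the $d$-dimensional subspace in which the steps move, which is best possible; $d=n$ is the general nonlinear case. For Broyden's method with $d\ge2$, the matrix that interpolates the last $d$ secant pairs converges to the Jacobian with r-order larger than one, although the steps become parallel and the Broyden matrices tend to a different limit. Under an explicit curvature condition, this holds for a fraction of the initial data that tends to one as their distance from the root and its Jacobian tends to zero. For generic second derivatives the same is true if the initial matrix is the Jacobian at the starting point. For the Broyden–like method with prescribed parameters bounded away from one, a maximal-volume choice of $d$ secant pairs recovers the Jacobian for almost all initial data in a fixed neighborhood, without any curvature condition. All results concern exact arithmetic.

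**Keywords** Broyden's method · Broyden–like method · Jacobian recovery · uniform linear independence · quasi-Newton methods

**Mathematics Subject Classification** 49M15 · 65H10 · 90C53

## 1 Introduction

This article asks whether a run of Broyden's method [1] for $F(u)=0$, where $F:\mathbb R^n\to\mathbb R^n$, reveals the Jacobian $F'(\bar u)$ at the root $\bar u$ that it finds. We study this for the following more general iteration, cf. [14].

> **Algorithm BL: Broyden–like method**
>
> **Input:** $(u^0,B_0)$ and $(\sigma_k)\subset[\sigma_{\min},\sigma_{\max}]\subset(0,2)$
>
> **For** $k=0,1,2,\dots$
> 1. Stop if $F(u^k)=0$.
> 2. Set $s^k:=-B_k^{-1}F(u^k)$, $u^{k+1}:=u^k+s^k$ and $y^k:=F(u^{k+1})-F(u^k)$.
> 3. Set $B_{k+1}:=B_k+\sigma_k(y^k-B_ks^k)(s^k)^T/\|s^k\|^2$.

Broyden's method is the case $\sigma_k\equiv1$.

The obvious candidate for $F'(\bar u)$ is $\lim B_k$, and $B_k$ is indeed used as a substitute for the Jacobian, for instance in implicit differentiation [16]. However, the limit can be wrong [4, Example 5.3], [5, Lemma 8.2.7]. It is correct if the steps are uniformly linearly independent [14, Theorem 5.7], [10]. Mannel [11] showed that $n-d$ exactly initialized linear equations confine the steps to a $d$-dimensional subspace $\mathcal S$, and that $B_k$ becomes exact on $\mathcal S$ if the steps are uniformly linearly independent there. This hypothesis is automatic for $d=1$. For $d\ge2$ the evidence is against it: in the high-precision experiments of [13] the normalized steps always accumulated on a single line. It thus appears that a run can identify only one directional derivative.

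We show that a typical local run identifies the Jacobian on all of $\mathcal S$. To obtain it, one interpolates $d$ of the pairs $(s^k,y^k)$ after the run. The iteration itself is not changed. The article has two main parts.

The first part concerns Broyden's method with $d\ge2$. For $d=n$, Theorem 1 states that
$$\Big\|\,(y^k\ \cdots\ y^{k+n-1})\,(s^k\ \cdots\ s^{k+n-1})^{-1}-F'(\bar u)\Big\|\ \asymp\ \frac{\|s^k\|^2}{\|s^{k-1}\|\,\|s^{k-2}\|},$$
and that both sides tend to zero doubly exponentially. Under a curvature condition on $F$, this holds on a set of initial data of density one at $(\bar u,F'(\bar u))$. For generic $F''(\bar u)$ there is a corresponding statement for $B_0=F'(u^0)$. The reason is that the nonlinearity perturbs the $k$-th secant pair by $O(\|s^k\|^2)$, but it also gives $s^k$ a component of the larger size $\|s^{k-1}\|\|s^{k-2}\|$ in the least explored direction.

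The second part concerns prescribed parameters with $\inf_k|1-\sigma_k|>0$. Theorem 2 gives recovery for almost all initial data near $(\bar u,F'(\bar u))$ and every $C^2$ mapping with a regular root. It provides an a posteriori error bound, but no rate.

Interpolation of several secant pairs goes back to Wolfe [17]. Its classical analysis assumes uniformly independent steps [15, Chapter 11], and the Jacobian approximation of [3] likewise presupposes spanning steps. Other approaches alter the update [7] or use additional derivative information [18]. For $d\ge2$ we know of no earlier result that obtains the Jacobian from an unmodified run without a hypothesis on its steps.

Our proofs borrow several ideas. The recursion in Lemma 3 quantifies the mechanism behind Gay's $2n$-step theorem [6], see also [12]. It uses the invariance of transfer function numerators under feedback, which is standard in linear control [8]. Section 4 adapts Perron's method for stable manifolds and uses the maximal-volume principle, cf. [9].

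Section 2 contains preliminaries. Sections 3 and 4 treat Broyden's method and the Broyden–like method, respectively. Section 5 discusses an example and the limits of the results, and section 6 summarizes.

**Notation** We use the Euclidean and the spectral norm, the unit vectors $e_i$, the pseudoinverse $M^+$ and the adjugate $\operatorname{adj}M$. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$; these may depend on the run. Moreover,
$$f^k:=F(u^k),\qquad \hat s^k:=\frac{s^k}{\|s^k\|},\qquad v^k:=\frac{s^k}{\|s^k\|^2},\qquad P_k:=\hat s^k(\hat s^k)^T .$$

## 2 Preliminaries

### 2.1 Mixed systems and secant interpolation

**Assumption 1** *Let $1\le d\le n$. The mapping $F$ is $C^2$ near $\bar u$, $F(\bar u)=0$, $F'(\bar u)$ is invertible, and $F_j$ is affine for $j>d$.*

Let $\mathcal S$ be the common kernel of the last $n-d$ rows of $F'(\bar u)$, and let the columns of $U\in\mathbb R^{n\times d}$ be an orthonormal basis of $\mathcal S$. We call $(u^0,B_0)$ *admissible* if $u^0\in\bar u+\mathcal S$ and the last $n-d$ rows of $B_0$ are those of $F'(\bar u)$. Statements about measure refer to Lebesgue measure on this affine space. For $d=n$ all data are admissible. We set
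$$A:=F'(\bar u)UU^T,\qquad G(w):=(F_1,\dots,F_d)^T(\bar u+Uw),\qquad Q(x):=\tfrac12G'(0)^{-1}G''(0)(x,x).$$
For a set $\mathcal I$ of $d$ indices, let $S_{\mathcal I}$, $Y_{\mathcal I}$ and $V_{\mathcal I}$ have the columns $s^j$, $y^j$ and $v^j$, $j\in\mathcal I$. Our approximations of $A$ have the form
$$J_{\mathcal I}:=Y_{\mathcal I}S_{\mathcal I}^+ .$$

The following reduction is due to Mannel [11, Lemma 4 and Theorem 3]. For admissible data it holds from $k=0$ on.

**Lemma 1** *Let Assumption 1 hold and let the data be admissible. Then $u^k=\bar u+Uw^k$, where the $w^k$ and the first $d$ rows of the $B_kU$ are the iterates and matrices of Algorithm BL for $G$. The last $n-d$ rows of $B_k$ and the matrix $B_k(I-UU^T)$ do not depend on $k$.*

*Proof* If $(u^k,B_k)$ is admissible, then $B_k$ is invertible iff the upper block of $B_kU$ is. The last $n-d$ equations of $B_ks^k=-f^k$ say that $s^k\in\mathcal S$. Since the update equals $\sigma_kf^{k+1}(v^k)^T$, the claims follow by induction. $\square$

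*Remark 1* For $d<n$ no procedure can recover more than $A$ and the given rows. Adding multiples of $F_{d+1},\dots,F_n$ to $F_1,\dots,F_d$ leaves the run unchanged, but alters the first $d$ rows of $F'(\bar u)$ arbitrarily on $\mathcal S^\perp$.

### 2.2 Normalization and local convergence

By Lemma 1, $\|J_{\mathcal I}-A\|$ equals the corresponding error for $G$. Multiplying the mapping and all matrices from the left by $G'(0)^{-1}$ does not change the iterates. The resulting map on initial data is affine and surjective, so preimages of null sets are null. **In all lemmas and proofs below we therefore assume $n=d$, $\bar u=0$ and $F'(0)=I$.**

Write $F(u)=u+N(u)$, so that $N(u)=Q(u)+o(\|u\|^2)$, and define
$$E_k:=B_k-I,\qquad r_k:=\|u^k\|,\qquad N_k:=\int_0^1N'(u^k+ts^k)\,dt,\qquad g^k:=y^k-s^k=N_ks^k .$$
The algorithm yields
$$f^{k+1}=-E_ks^k+g^k,\qquad u^{k+1}=(I+E_k)^{-1}\big(E_ku^k-N(u^k)\big), \tag{1}$$
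$$E_{k+1}=E_k+\sigma_kf^{k+1}(v^k)^T=E_k(I-\sigma_kP_k)+\sigma_kN_kP_k . \tag{2}$$
We need the classical local convergence result [2, 14] in the following form.

**Lemma 2** *There are $C_0\ge1$ and $\delta_0>0$, depending only on $F$, such that $r_0,\|E_0\|\le\delta\le\delta_0$ implies that all $B_k$ are invertible, $\|E_k\|\le C_0\delta$ and $r_{k+1}\le C_0\delta r_k$. If the run is infinite, then $r_{k+1}/r_k\to0$.*

*Proof* The bounds follow by induction from (1), (2), $\|I-\sigma_kP_k\|\le1$ and $N_k=O(r_k)$. Together with $\sum r_k<\infty$, the Frobenius norm identity
$$\|E_k(I-\sigma_kP_k)\|_F^2=\|E_k\|_F^2-\sigma_k(2-\sigma_k)\|E_k\hat s^k\|^2$$
gives $E_k\hat s^k\to0$. Now use (1). $\square$

For small $\delta$, both $\|s^k\|$ and $\|f^k\|$ lie in $[r_k/2,2r_k]$, and $g^k=O(r_k^2)$.

## 3 Recovery from Broyden's method

### 3.1 The result

In this section $\sigma_k\equiv1$ and $d\ge2$. Let $J_k:=J_{\{k,\dots,k+d-1\}}$; this matrix is available at the same time as $B_{k+d}$. Let $\rho>1$ be the positive root of $\rho^{2d+1}=2\rho+1$.

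**Definition 1** A run is *revealing* if it is infinite, converges q-superlinearly to $\bar u$, and has the following properties.

1) For all large $k$ the steps $s^k,\dots,s^{k+d-1}$ are linearly independent, and
$$\|J_k-A\|\asymp\frac{\|s^k\|^2}{\|s^{k-1}\|\,\|s^{k-2}\|},\qquad \log\frac1{\|J_k-A\|}\asymp\rho^k .$$
2) The $\hat s^k$ converge up to sign, the $B_k$ converge to a matrix $B$ such that $(B-F'(\bar u))U$ has rank $d-1$, and $\|J_k-A\|=o(\|B_{k+d}-B\|)$.

Thus, in a revealing run, $J_k$ approaches the correct matrix faster than the Broyden matrices approach their incorrect limit.

**Theorem 1** *Let Assumption 1 hold with $d\ge2$, and let $\sigma_k\equiv1$.*

1) *Suppose that $Q(x)\notin\operatorname{span}\{x\}$ for some $x$. Then for almost every admissible $(\tilde u,\tilde B)$, the run with*
$$u^0=\bar u+\delta(\tilde u-\bar u),\qquad B_0=F'(\bar u)+\delta(\tilde B-F'(\bar u))$$
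*is revealing for all sufficiently small $\delta>0$.*

2) *Suppose that $Q$ lies outside a certain proper algebraic subset, depending only on $d$, of the space of homogeneous quadratic maps. Then for almost every $\tilde u\in\bar u+\mathcal S$, the run with $u^0=\bar u+\delta(\tilde u-\bar u)$ and $B_0=F'(u^0)$ is revealing for all sufficiently small $\delta>0$.*

By dominated convergence, the fraction of initial data in a ball of radius $\delta$ that produce a revealing run tends to one as $\delta\to0$. In 2) this refers to a ball of starting points in $\bar u+\mathcal S$.

### 3.2 A recursion for the characteristic polynomial

Write
$$\det(\lambda I-E_k)=\lambda^d+\sum_{i=1}^dc_i^k\lambda^{d-i},\qquad \operatorname{adj}(\lambda I-E_k)=\sum_{i=1}^dH_i^k\lambda^{d-i},\qquad x_i^k:=H_i^kf^k .$$
Then $H_1^k=I$ and $H_{i+1}^k=H_i^kE_k+c_i^kI$, where $H_{d+1}^k=0$. We set $x_{d+1}^k:=0$. The functions $c_i(\cdot)$ and $H_i(\cdot)$ are homogeneous polynomials in the matrix, of degrees $i$ and $i-1$.

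**Lemma 3** *For $1\le i\le d$ let $b_i^k:=x_{i+1}^k-x_{i+1}^{k+1}+(H_i^k+H_{i+1}^k)g^k$. Then*
$$x_i^{k+1}=c_i^ks^k+b_i^k,\qquad c_i^{k+1}=-(v^k)^Tb_i^k .$$
*In the setting of Lemma 2 we also have $H_d^{k+1}=P_kH_d^k+O(\delta^{d-2}r_k)$.*

*Proof* For any matrix $M$ and vectors $f,v$ we have
$$\operatorname{adj}(M-fv^T)f=\operatorname{adj}(M)f,\qquad \det(M-fv^T)=\det M-v^T\operatorname{adj}(M)f. \tag{3}$$
By (2), therefore, $x_i^{k+1}=H_i^kf^{k+1}$ and $c_i^{k+1}=c_i^k-(v^k)^Tx_i^{k+1}$. From (1) we obtain $x_i^{k+1}=c_i^ks^k-H_{i+1}^ks^k+H_i^kg^k$. Inserting $s^k=f^{k+1}-f^k-g^k$ in the middle term proves both identities. The last claim follows from (2), $H_d^k=\operatorname{adj}(-E_k)$ and $\operatorname{adj}(I-P_k)=P_k$. $\square$

We now consider initial data
$$u^0=\delta a,\qquad E_0=\delta R+o(\delta),\qquad a\ne0,\quad\delta\to0. \tag{4}$$
By (1) and (2),
$$\delta^{-2}f^1\to z:=Ra-Q(a),\qquad \delta^{-1}E_1\to\mathcal E:=R-za^T/\|a\|^2 . \tag{5}$$

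The later sizes are governed by the sequence
$$m_0=\dots=m_{2d-1}=1,\qquad m_{2d}=2,\qquad m_{k+2d+1}=2m_{k+1}+m_k\quad(k\ge0). \tag{6}$$
Set $T_i^k:=\sum_{j=1}^im_{k+2j-1}$ for $0\le i\le d$. Then
$$T_i^{k-1}=m_k+T_{i-1}^{k+1},\qquad T_d^{k+1}=T_d^k+m_k . \tag{7}$$
The second identity holds for $k=0$, and it propagates because (6) gives $T_d^{k+2}-T_d^k=m_k+m_{k+1}$. Let $\alpha_k:=T_d^k-d+1$, so that $\alpha_0=1$ and $\alpha_{k+1}=\alpha_k+m_k$.

The differences $m_{k+1}-m_k$ satisfy the recurrence in (6). They are nonnegative, and they are eventually positive because $2d$ and $2d+1$ are coprime. Comparison with the solution $\rho^k$ shows $m_{k+1}-m_k\asymp m_k\asymp\rho^k$. We fix $K\ge2$ and $\gamma>0$ such that
$$\min\{m_{k+1}-m_k,\ m_k,\ m_{k+2d-1}-1,\ \alpha_k-1\}\ge2\gamma\rho^k\qquad\text{for }k\ge K-1. \tag{8}$$

For $k\ge1$ and $1\le i\le d$ we introduce the scaled quantities
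$$X_i^k:=\frac{x_i^k}{\delta^{\alpha_k+T_{i-1}^k}},\quad C_i^k:=\frac{c_i^k}{\delta^{T_i^{k-1}}},\quad \hat b_i^k:=\frac{b_i^k}{\delta^{\alpha_k+T_i^k}},\quad p^k:=\frac{s^k}{\delta^{\alpha_k}},\quad \hat H_k:=\frac{H_d^k}{\delta^{d-1}} .$$
Lemma 2 gives $H_i^k=O(\delta^{i-1})$ and $g^k=-Q(f^k)+o(\|f^k\|^2)$ as $\delta\to0$, uniformly in $k$. As long as $f^k\ne0$, Lemma 3 therefore becomes
$$\begin{aligned}
&X_i^{k+1}=C_i^kp^k+\delta^{T_i^k-T_i^{k-1}}\hat b_i^k,\qquad C_i^{k+1}=-(p^k)^T\hat b_i^k/\|p^k\|^2,\\
&\hat b_i^k=X_{i+1}^k+O\big(\delta^{m_k}\|X_{i+1}^{k+1}\|+\delta^{m_{k+2d-1}-1}\|X_1^k\|^2\big)\qquad(i<d),\\
&\hat b_d^k=-\hat H_kQ(X_1^k)+o(\|X_1^k\|^2),\qquad p^k=-X_1^k+O(\delta\|X_1^k\|),\\
&\hat H_{k+1}=P_k\hat H_k+O(\delta^{\alpha_k-1}\|X_1^k\|),
\end{aligned} \tag{9}$$
again uniformly in $k$. In the second line we used
$$i-1+\alpha_k-T_i^k=\sum_{j=i+1}^d(m_{k+2j-1}-1)\ge m_{k+2d-1}-1\ge1 .$$

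Let $\delta\to0$, arguing by induction on $k$ and, for each $k$, downward on $i$. The scaled quantities converge to the solution of the *limit recursion*
$$X_i^{k+1}=-C_i^kX_1^k+\theta_i^kX_{i+1}^k,\qquad C_i^{k+1}=\frac{(X_1^k)^TX_{i+1}^k}{\|X_1^k\|^2},\qquad \hat H_{k+1}=\frac{X_1^k(X_1^k)^T}{\|X_1^k\|^2}\hat H_k \tag{10}$$
as long as its vectors $X_1^k$ are nonzero. Here $X_{d+1}^k:=-\hat H_kQ(X_1^k)$, and $\theta_i^k$ equals $1$ if $T_i^k=T_i^{k-1}$ and $0$ otherwise. The initial values are $X_i^1=H_i(\mathcal E)z$, $C_i^1=c_i(\mathcal E)$ and $\hat H_1=H_d(\mathcal E)$.

### 3.3 The initial phase

We call $(Q,a,R)$ *nondegenerate* if $a\neq0$ and the solution of (10) has $X_1^k\ne0$ and $C_i^k\ne0$ for all $i\le d$ and $1\le k\le K+1$. Clearing denominators step by step shows that these triples form the set on which a certain polynomial does not vanish. We have to show that this polynomial is not identically zero on the families in Theorem 1.

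**Lemma 4**

1) *If $Q(x)\notin\operatorname{span}\{x\}$ for some $x$, then $(Q,a,R)$ is nondegenerate for some $(a,R)$.*
2) *There are $Q$ and $a$ such that $(Q,a,Q'(a))$ is nondegenerate.*

*Proof* **A scalar recursion.** For $\kappa\ne0$ consider
$$\xi_i^{k+1}=-C_i^k\xi_1^k+\theta_i^k\xi_{i+1}^k,\qquad C_i^{k+1}=\xi_{i+1}^k/\xi_1^k,\qquad \xi_{d+1}^k:=-\kappa(\xi_1^k)^2 . \tag{11}$$
We claim that it has a solution with $\kappa\xi_d^1=(C_d^1)^2$ whose entries are nonzero for $k\le K+1$.

Let $\tilde m_0=2d-1$, $\tilde m_1=d$ and $\tilde m_j=2d+j-2$ for $2\le j\le2d$, and continue by the recurrence in (6). Then $\tilde m_{2d+1}=4d-1$ and $\tilde m_{2d+2}=5d$, so $(\tilde m_k)_{k\ge1}$ is strictly increasing. The associated sums $\tilde T_i^k$ satisfy (7), since $\tilde T_d^1-\tilde T_d^0=\tilde m_0$.

Start (11) with $\kappa\xi_i^1=t^{\tilde T_d^1+\tilde T_{i-1}^1}$ and $C_i^1=t^{\tilde T_i^0}$. Then $\kappa\xi_d^1=(C_d^1)^2$ because $\tilde m_{2d}=2\tilde m_0$. Since $\tilde T_i^{k-1}<\tilde T_i^k$, the first term in $\xi_i^{k+1}$ dominates as $t\downarrow0$, and induction gives
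$$\kappa\xi_i^k=\pm t^{\tilde T_d^k+\tilde T_{i-1}^k}(1+o(1)),\qquad C_i^k=\pm t^{\tilde T_i^{k-1}}(1+o(1)).$$
A small $t$ proves the claim. For such a $t$ set $\tilde z:=(\xi_i^1)_{i\le d}$ and $c:=(C_i^1)_{i\le d}$, and define
$$\tilde{\mathcal E}:=\sum_{i<d}e_ie_{i+1}^T-ce_1^T .$$
By (3) and its transpose, $c_i(\tilde{\mathcal E})=C_i^1$ and $e_1^TH_i(\tilde{\mathcal E})=e_i^T$.

**Passing from (10) to (11).** Let $D:=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$, and start (10) with $z=\varepsilon D\tilde z$ and $\mathcal E=D\tilde{\mathcal E}D^{-1}$. The variables $\tilde X_i^k:=(\varepsilon D)^{-1}X_i^k$ and $\tilde H_k:=D^{-1}\hat H_kD$ satisfy (10) with two changes: the inner product is $x^TD^2y$, and the quadratic map is $\tilde Q(x):=\varepsilon D^{-1}Q(Dx)$.

Suppose that, as $\varepsilon\to0$, $\tilde Q$ has a limit whose last component is $\kappa x_1^2$. At $\varepsilon=0$ the recursion gives $e_1^T\tilde H_k=e_d^T$ for all $k$, so the numbers $e_1^T\tilde X_i^k$ and $C_i^k$ are the above solution of (11). No denominator vanishes. By continuity, all $X_1^k$ and $C_i^k$ with $k\le K+1$ are nonzero for small $\varepsilon>0$.

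**Proof of 1).** Choose orthonormal coordinates in which $\kappa:=Q_d(e_1)\ne0$. Then $\tilde Q$ has a limit of the required form. Hence the pairs $(z,\mathcal E)$ that give nonzero $X_1^k$ and $C_i^k$ form the complement of a proper algebraic set.

It remains to show that the image of the map $(a,R)\mapsto(z,\mathcal E)$ in (5) has an interior point. This image consists of all $(z,\mathcal E)$ for which $\mathcal Ea=Q(a)$ has a solution $a\neq0$. Take $a$ with $Q(a)\ne0$ and $\mathcal E$ with $\mathcal Ea=Q(a)$. Then $\mathcal E-Q'(a)$ maps $a$ to $-Q(a)$, so it is invertible for a suitable choice of $\mathcal E$ on $a^\perp$. The implicit function theorem yields a nonzero solution for all nearby $\mathcal E$.

**Proof of 2).** Take $\kappa=1$ and $\tilde a:=\tilde{\mathcal E}^{-1}\tilde z$. The last row of $\tilde{\mathcal E}\tilde a=\tilde z$ gives $\tilde a_1=-C_d^1\neq0$. The matrix $\tilde{\mathcal E}+\tilde ze_1^T/\tilde a_1$ thus has the last row $2\tilde a_1e_1^T$. The gradient of a quadratic form at $\tilde a\neq 0$ can be prescribed freely, so this matrix equals $\tilde Q'(\tilde a)$ for a quadratic map with $\tilde Q_d(x)=x_1^2$. Euler's identity yields $\tilde Q(\tilde a)=\tilde z$.

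Let $Q(x):=\varepsilon^{-1}D\tilde Q(D^{-1}x)$, $a:=\varepsilon D\tilde a$ and $R:=Q'(a)$. Then (5) gives $z=\varepsilon D\tilde z$, and $D^{-1}\mathcal ED\to\tilde{\mathcal E}$ as $\varepsilon\to0$. The continuity argument above applies. $\square$

### 3.4 The asymptotic phase

After $K$ steps one term dominates in each equation of (9). We show that this persists.

**Lemma 5** *Let $(Q,a,R)$ be nondegenerate. For every sufficiently small $\delta$ the run from (4) is infinite and has the following properties, where $q_k:=r_{k+1}/r_k$.*

1) *$q_{k+1}/q_k\to0$, $\ \log(1/q_k)\asymp\rho^k$, and $\ r_k\asymp\prod_{j=1}^dq_{k+2j-1}$.*
2) *For suitable signs, the vectors $\nu^k:=\pm\hat s^k$ satisfy $\sum\|\nu^{k+1}-\nu^k\|<\infty$. The $E_k$ converge to a nilpotent matrix $E$, and $E^{d-1}Q(\nu)\ne0$ for $\nu:=\lim\nu^k$.*

*Proof* Let $L_k:=(\log\|X_i^k\|,\log|C_i^k|)_{i\le d}\in\mathbb R^{2d}$. Define the linear map $\mathsf L:(\ell,\lambda)\mapsto(\ell^+,\lambda^+)$ by
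$$\ell_i^+=\lambda_i+\ell_1\quad(i\le d),\qquad \lambda_i^+=\ell_{i+1}-\ell_1\quad(i<d),\qquad\lambda_d^+=\ell_1 .$$
Along any orbit of $\mathsf L$ we have $\lambda_{i+1}^k=\lambda_1^k+\lambda_i^{k+2}$, and hence
$$\ell_1^k=\sum_{j=1}^d\lambda_1^{k+2j-1},\qquad \ell_1^{k+1}-\ell_1^k=\lambda_1^k . \tag{12}$$
So $(\lambda_1^k)$ solves the recurrence in (6), and every orbit is $O(\rho^k)$. This shows $\|\mathsf L^k\|=O(\rho^k)$.

Let $n^k:=\pm f^k/\|f^k\|$, $h^k:=\hat H_k^Tn^k$ and $\chi_k:=|(h^k)^TQ(n^k)|$. As $\delta\to0$, $\chi_K$ tends to a number $\chi$, which is positive because $C_d^{K+1}\ne0$ in (10). Since $\theta_i^{K-1}=0$ by (8), the limits of $X_1^K,\dots,X_d^K$ are nonzero and parallel.

We prove by induction that, for a constant $\Gamma$ and all small $\delta$, the following holds for every $k\ge K$:

- (a) $L_k$ is finite and $\|L_k\|\le\Gamma\rho^k$;
- (b) the lines spanned by $X_1^k,\dots,X_d^k$ form angles of at most $1/10$;
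- (c) $\chi/2\le\chi_k\le2\chi$.

These statements hold for $k=K$. Assume them up to $k$, and let $\beta_k:=\delta^{\gamma\rho^k}$. We use (9) for $i=d,d-1,\dots,1$. By (a), all scaled quantities that occur are bounded by $e^{C\Gamma\rho^k}$, with $C$ independent of $k$ and $\delta$. By (8) and $T_i^k-T_i^{k-1}\ge m_{k+1}-m_k$, the $k$-dependent powers of $\delta$ in (9) are at most $\beta_k^2$. For $\delta$ below a threshold independent of $k$ we obtain
$$\|X_i^{k+1}-C_i^kp^k\|\le\beta_k\|C_i^kp^k\|\quad(i\le d),\qquad \|\hat b_i^k-X_{i+1}^k\|\le\beta_k\|X_{i+1}^k\|\quad(i<d), \tag{13}$$
as well as $\|f^{k+1}\|+\|g^k\|\le\beta_k\|f^k\|$ and $\|\hat H_{k+1}-P_k\hat H_k\|\le\beta_k$.

The first estimate in (13) gives (b) for $k+1$. Since $s^k=f^{k+1}-f^k-g^k$ and $\hat H_k=O(1)$, suitable signs give
$$\nu^k=n^k+O(\beta_k),\qquad n^{k+1}=n^k+O(\beta_k),\qquad h^{k+1}=h^k+O(\beta_k). \tag{14}$$
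As $\sum_k\beta_k\to0$ for $\delta\to0$, summation yields (c) for $k+1$.

Finally, (9), (13), (b) and (c) show that $L_{k+1}$ is finite and that $\|L_{k+1}-\mathsf LL_k\|$ is bounded by a constant depending only on $\chi$ and $d$. The same holds at all earlier indices from $K$ on. Because $\|\mathsf L^j\|=O(\rho^j)$ and $\rho>1$, we get $\|L_{k+1}\|\le\Gamma'\rho^{k+1}$, where $\Gamma'$ depends only on $\chi$, $d$ and the limit of $L_K$. Choosing $\Gamma\ge\Gamma'$ at the outset closes the induction.

Now fix a small $\delta$. By (a), $\log q_k=m_k\log\delta+O(\rho^k)$ with a constant independent of $\delta$. Together with (8) this gives the first two claims of 1). The identities (12) hold for $L_k$ up to bounded errors, and $\alpha_k=T_d^k-d+1$. This gives the third claim.

Since $\|E_{k+1}-E_k\|\asymp q_k$, the limit $E$ exists. By (a), $c_i^k\to0$ for all $i$. Hence $E$ is nilpotent and $H_d(E)=E^{d-1}$. The remaining claims of 2) follow from (14) and (c). $\square$

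### 3.5 Proof of Theorem 1

By Lemma 4 1), $(Q,a,R)$ is nondegenerate for almost all $(a,R)$ in case 1). In case 2), (4) holds with $R=Q'(a)$. By Lemma 4 2), the maps $Q$ for which $(Q,a,Q'(a))$ is degenerate for every $a$ form a proper algebraic set. For all other $Q$, almost every $a$ gives a nondegenerate triple. It thus suffices to show that the runs of Lemma 5 are revealing. From now on all asymptotic notation refers to $k\to\infty$.

**The components of the steps.** Choose $w_1$ with $w_1^TE^{d-1}Q(\nu)\ne0$, and let $w_i^T:=w_1^TE^{i-1}$. Then $w_1,\dots,w_d$ is a basis and $w_{d+1}=0$. Define
$$t_i^k:=\prod_{j=1}^{i-1}q_{k+2j-1}\qquad(1\le i\le d+1).$$
By Lemma 5 we have $t_{d+1}^k\asymp r_k$, $\ r_k=o(t_i^k)$ for $i\le d$, and $t_i^{k+1}=o(t_i^k)$ for $i\ge2$. We prove by downward induction on $i$ that
$$|w_i^T\hat s^k|\asymp t_i^k\qquad(1\le i\le d). \tag{15}$$

Let $z^k:=(E-E_k)^Tw_i$, so that $z^k\to0$. By (2), $z^k-z^{k+1}=\varphi_k\nu^k$ with $|\varphi_k|=|w_i^Tf^{k+1}|/\|s^k\|$. The secant equation $E_{k+1}s^k=g^k$ shows that $\psi_k:=(z^{k+1})^T\nu^k$ satisfies
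$$|\psi_k|=\frac{|w_{i+1}^Ts^k-w_i^Tg^k|}{\|s^k\|}\asymp t_{i+1}^k .$$
For $i=d$ this holds because $g^k/r_k^2\to-Q(\nu)$ and $w_d^TQ(\nu)\neq0$. For $i<d$ it follows from the induction hypothesis. Moreover,
$$\varphi_{k+1}=\psi_k-\psi_{k+1}+(z^{k+1})^T(\nu^{k+1}-\nu^k). \tag{16}$$
Summing (16), we find that $\zeta_k:=\sup_{j>k}\|z^j\|$ obeys
$$\zeta_k\le2\sum_{j\ge k}|\psi_j|+\zeta_k\sum_{j\ge k}\|\nu^{j+1}-\nu^j\| .$$
Thus $\zeta_k=O(t_{i+1}^k)$, and (16) gives $|\varphi_{k+1}|\asymp t_{i+1}^k$. This means $|w_i^Tf^{k+2}|\asymp r_{k+1}t_{i+1}^k=r_{k+2}t_i^{k+2}$. In $w_i^Ts^k=w_i^T(f^{k+1}-f^k-g^k)$ the term $w_i^Tf^k$ therefore dominates, which proves (15).

**The inverse of the step matrix.** Let $Z_k$ have the entries $w_i^T\hat s^{k+j}$ for $1\le i\le d$ and $0\le j<d$. For $i<i'$ and $j<j'$, Lemma 5 1) gives
$$t_i^{k+j}\,t_{i'}^{k+j'}=o\big(t_{i'}^{k+j}\,t_i^{k+j'}\big).$$
Hence the antidiagonal product dominates the Leibniz expansion of every minor of $Z_k$. In particular, $|\det Z_k|\asymp\prod_{l=0}^{d-1}t_{d-l}^{k+l}$, so $d$ consecutive steps are eventually linearly independent.

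Among the cofactors of column $j$, the one that omits row $d$ has the largest order, namely $\prod_{l<j}t_{d-1-l}^{k+l}\prod_{l>j}t_{d-l}^{k+l}$. The row $\varrho_j^k$ of $(\hat s^k\cdots\hat s^{k+d-1})^{-1}$ that belongs to $\hat s^{k+j}$ thus satisfies
$$\|\varrho_j^k\|^{-1}\asymp t_{d-j}^{k+j}\prod_{l=0}^{j-1}q_{k+2d-3-l}.$$

**The error.** We have
$$J_k-I=\sum_{j=0}^{d-1}\frac{g^{k+j}}{\|s^{k+j}\|}\,\varrho_j^k .$$
Since $\|g^k\|/\|s^k\|\asymp r_k\asymp t_{d+1}^k$, the norm of the $j$-th summand has the order
$$q_{k+2d-1+j}\prod_{l=0}^{j-1}\frac{q_{k+2d-3+j-2l}}{q_{k+2d-3-l}} .$$
In each quotient the upper index exceeds the lower one by $j-l\ge1$. So the summand with $j=0$ dominates, and
$$\|J_k-I\|\asymp q_{k+2d-1}=\frac{t_{d+1}^k\,q_{k-1}}{t_{d+1}^{k-2}}\asymp\frac{r_k^2}{r_{k-1}r_{k-2}} .$$
With Lemma 5 1) this proves property 1) of Definition 1. Property 2) follows from Lemma 5 2), from $\|E_k-E\|\asymp q_k$, and from $2d-1>d$. $\square$

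## 4 Recovery from the Broyden–like method

### 4.1 The result

For $k\ge d-1$, let $\mathcal I_k\subset\{0,\dots,k\}$ be a set of $d$ indices that maximizes $\det(V_{\mathcal I}^TV_{\mathcal I})$.

**Theorem 2** *Let Assumption 1 hold and let $\eta\in(0,1)$. There are $\delta,C>0$ with the following property. Let $(\sigma_k)\subset[\sigma_{\min},\sigma_{\max}]$ be a fixed sequence with $|1-\sigma_k|\ge\eta$ for all $k$. Then for almost all admissible data with $\|u^0-\bar u\|\le\delta$ and $\|B_0-F'(\bar u)\|\le\delta$ the run is infinite, and for large $k$ the matrix $V_{\mathcal I_k}$ has rank $d$ and*
$$\|J_{\mathcal I_k}-A\|\le C\,\|V_{\mathcal I_k}^+\|\longrightarrow0 .$$

### 4.2 Three lemmas

We consider runs as in Lemma 2 and write $\varepsilon:=C_0\delta$ and $\lambda:=\eta/4$. We take $\delta$ small in terms of $F$ and $\eta$, in particular so that $\varepsilon\le\lambda$. The obstruction to recovery is the linear space
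$$\mathcal W:=\{w\in\mathbb R^d:\ w^Ts^k=O(r_k^2)\}.$$

**Lemma 6** *If the run is infinite and $\mathcal W=\{0\}$, then the conclusion of Theorem 2 holds.*

*Proof* If $V_{\mathcal I}$ is invertible, then $J_{\mathcal I}-I=(g^j/\|s^j\|^2)_{j\in\mathcal I}\,V_{\mathcal I}^{-1}$. This gives the inequality.

Let $\Lambda>0$. For each unit vector $w$ the sequence $(w^Tv^j)$ is unbounded. By compactness of the sphere, if $k$ is large, then $\max_{j\le k}|w^Tv^j|>\Lambda$ for all unit vectors $w$. In particular $V_{\mathcal I_k}$ is invertible. By Cramer's rule and maximality, each $v^j$ with $j\le k$ is a combination of its columns with coefficients in $[-1,1]$. Hence $\Lambda\le\sqrt d\,\|V_{\mathcal I_k}^Tw\|$, that is, $\|V_{\mathcal I_k}^{-1}\|\le\sqrt d/\Lambda$. $\square$

**Lemma 7** *For each $k$, the initial data for which $(u^k,B_k)$ lies in a given null set form a null set. In particular, almost every run is infinite.*

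*Proof* It suffices to show that the $C^1$ map $(u,B)\mapsto(u^+,B^+)$ given by one step has an invertible derivative almost everywhere near $(0,I)$.

Let $(\dot u,\dot B)$ lie in the kernel of the derivative. Then $\dot s=-\dot u$ and $\dot B=-\sigma F(u^+)\dot v^T$. Differentiating $v^Ts=1$ and $Bs+F(u)=0$ yields $(B^+-F'(u))\dot s=0$. So the derivative is invertible whenever $B^+-F'(u)$ is.

Fix $u\ne0$. The matrix $B^+-F'(u)$ maps $s$ to $\phi(s):=\sigma F(u+s)-F(u)-F'(u)s$, and it agrees with $B-F'(u)$ on $s^\perp$. Since $\phi'$ is close to $(\sigma-1)I$, the function $\phi$ has at most one zero near $0$. For every other $s\neq0$, $\det(B^+-F'(u))$ is a nonzero polynomial on the affine space $\{B:Bs=-F(u)\}$. As $B\mapsto-B^{-1}F(u)$ is a submersion, Fubini's theorem finishes the proof. $\square$

We next compare two infinite runs with the same $(\sigma_k)$. Primes mark the second run, and $\Delta$ denotes differences between the runs. Let
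$$\mu_k:=\min\{r_k,r_k'\},\qquad D_k:=\|\Delta u^k\|+\mu_k\|\Delta E_k\| .$$
The two runs may have very different sizes. We handle this by means of $\mu_k\|\Delta\hat s^k\|\le C\|\Delta s^k\|$ and the product rule
$$\|\Delta(XY)\|\le\min\{\|X\|,\|X'\|\}\,\|\Delta Y\|+\max\{\|Y\|,\|Y'\|\}\,\|\Delta X\|, \tag{17}$$
which also holds with the roles of the factors exchanged.

**Lemma 8** *For $k\ge K\geq 0$ we have $\|\Delta u^k\|\le C\lambda^{k-K}D_K$, where $C$ depends only on $F$ and $\eta$.*

*Proof* Let $\beta_k:=\varepsilon\|\Delta u^k\|+\mu_k\|\Delta E_k\|$. From (1), (2), (17) and $\|\Delta N_k\|\le C(\|\Delta u^k\|+\|\Delta u^{k+1}\|)$ we obtain
$$\|\Delta u^{k+1}\|\le C\beta_k,\qquad\mu_k\|\Delta E_{k+1}\|\le C\beta_k .$$
Since $\mu_{k+1}\le\varepsilon\mu_k$, it follows that $\beta_{k+1}\le2C\varepsilon\beta_k\le\lambda\beta_k$ for small $\delta$. $\square$

### 4.3 Proof of Theorem 2

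By Lemmas 6 and 7 it suffices to show that the infinite runs with $p:=\dim\mathcal W\ge1$ start in a null set.

Let $w\in\mathcal W$. Summing the steps gives $w^Tu^k=O(r_k^2)$, and hence $w^Tf^k=O(r_k^2)$. By (2), $E_k^Tw=\hat w+O(r_k)$ for some vector $\hat w$. By (1),
$$\hat w^Ts^k=w^T(g^k-f^{k+1})+O(r_k^2)=O(r_k^2),$$
so $\hat w\in\mathcal W$. Choose a basis matrix $W\in\mathbb R^{d\times p}$ of $\mathcal W$ in which $p$ rows form the identity. We have shown that there is $M\in\mathbb R^{p\times p}$ with
$$R_k:=W^TE_k-MW^T=O(r_k),\qquad\omega^k:=W^Tf^k/\|s^k\|=O(r_k). \tag{18}$$

**Case 1: $M$ is singular.** Let $\Pi_k:=(I-\sigma_0P_0)\cdots(I-\sigma_{k-1}P_{k-1})$, so that $\|\Pi_k^{-1}\|\le\eta^{-k}$. For every infinite run, (2) shows that the limit
$$Z:=\lim_{k\to\infty}E_k\Pi_k^{-1}=E_0+\sum_{k\ge0}\sigma_kN_kP_k\Pi_{k+1}^{-1}$$
exists. In the present case (18) provides $w\ne0$ with $w^TE_k=O(\lambda^k)$. Hence $Z$ is singular.

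Now compare any two infinite runs with the same $u^0$. By Lemma 8, $\|\Delta N_k\|\le C\lambda^kD_0$, and $\mu_k\|\Delta P_j\|\le C\lambda^kD_0$ for $j\le k$. By (17), the $k$-th terms of the two series differ by at most $C(k+1)(\lambda/\eta)^kD_0$. For small $\delta$ this gives
$$\|\Delta Z-\Delta E_0\|\le CD_0=Cr_0\|\Delta E_0\|\le\tfrac12\|\Delta E_0\| .$$
Thus, for fixed $u^0$, the map $E_0\mapsto Z$ has a Lipschitz inverse on its image. The singular matrices form a null set, and so does their preimage. Since $Z$ is a Borel function of $(u^0,E_0)$, Fubini's theorem settles this case.

**Case 2: $M$ is invertible.** Let $\tau_k:=\|s^{k+1}\|/\|s^k\|$, which tends to zero by Lemma 2. From (1), (2) and $s^k=f^{k+1}-f^k-g^k$ we obtain
$$R_k=-\sum_{j\ge k}\sigma_j\tau_j\,\omega^{j+1}(\hat s^j)^T,\qquad M\omega^k=(I+M)\big(\tau_k\omega^{k+1}-W^TN_k\hat s^k\big)+R_k\hat s^k . \tag{19}$$

Fix $p$, the position of the identity rows in $W$, and $l\in\mathbb N$. From now on $C$ may depend on $l$, and $\vartheta=\vartheta(l)>0$ is so small that $C\vartheta\le1/2$ wherever this product occurs. For $K\in\mathbb N$ consider the class of runs with
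$$\|W\|,\ \|M\|,\ \|M^{-1}\|\le l,\qquad r_K\le\vartheta,\qquad\tau_k\le\vartheta\quad\text{for all }k\ge K .$$
Countably many such classes cover Case 2. By Lemma 7 it suffices to show that the states $(u^K,E_K)$ of one class form a null set.

By (18), $\Omega:=\sup_{k\ge K}\|\omega^k\|/r_k$ is finite, and (19) gives $\Omega\le C\vartheta\Omega+C$. Hence $\|\omega^k\|+\|R_k\|\le Cr_k$ for $k\ge K$, uniformly in the class.

For two runs in the class let
$$\Xi:=\sup_{k\ge K}\lambda^{K-k}\|\Delta\omega^k\|<\infty,\qquad\Theta:=D_K+\|\Delta W\|+\|\Delta M\| .$$
Lemma 8 gives $\|\Delta N_k\|+\mu_k(\|\Delta\hat s^k\|+|\Delta\tau_k|)\le C\lambda^{k-K}D_K$. We take differences in (19) and apply (17), using the minimum for the factors $\omega^j$, $R_k$ and $N_k$. This yields
$$\|\Delta R_k\|\le C\lambda^{k-K}(\vartheta\Xi+\Theta),\qquad\Xi\le C(\vartheta\Xi+\Theta).$$
Therefore $\|\Delta\omega^K\|+\|\Delta R_K\|\le C\Theta$. Since $W^Tf^K=\|s^K\|\omega^K$, $W^TE_K=MW^T+R_K$ and $r_K,r_K'\le\vartheta$, we infer
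$$\|\Delta(W^Tf^K)\|+\mu_K\|\Delta(W^TE_K)\|\le C\vartheta\Theta . \tag{20}$$

Let $\pi$ collect the entries of $M$ and those rows of $W$, $f^K$ and $E_K$ that lie outside the $p$ distinguished positions. It has
$$p^2+(d-p)(p+1+d)=d^2+d-p$$
entries. The remaining rows of $f^K$ and $E_K$ can be read off from $\pi$, $W^Tf^K$ and $W^TE_K$. So (20) and $\|\Delta u^K\|\le2\|\Delta f^K\|$ imply $D_K\le C\vartheta D_K+C\|\Delta\pi\|$, and thus $D_K\le 2C\|\Delta\pi\|$.

On each part of the class where $r_K$ is bounded away from zero, the state $(u^K,E_K)\in\mathbb R^{d^2+d}$ is therefore a Lipschitz function of $\pi\in\mathbb R^{d^2+d-p}$. Since $p\ge1$, these states form a null set. $\square$

## 5 An example and the limits of the results

Consider the system of Dennis and Schnabel [5, Example 8.1.3], with its equations reordered:
$$F(u)=\begin{pmatrix}u_1^2+u_2^2-9\\u_1+u_2-3\end{pmatrix},\qquad\bar u=\begin{pmatrix}0\\3\end{pmatrix}.$$
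We take $d=n=2$, so no row of $B_0$ is prescribed. The vectors $F'(\bar u)e_1=(0,1)^T$ and $F''(\bar u)(e_1,e_1)=(2,0)^T$ are linearly independent. Hence Theorem 1 1) applies, and typical local runs of Broyden's method determine all four entries of the Jacobian.

If the second row of $B_0$ is exact, however, then all steps after the first are parallel [11, Lemma 4], and recovery fails. The exceptional data in Theorem 1 1) and Theorem 2 can therefore not be removed. Since $B_0=F'(u^0)$ has an exact second row, the genericity assumption in Theorem 1 2) cannot be replaced by the curvature condition of part 1).

Several questions are not settled here. For Broyden's method we obtain density one at $(\bar u,F'(\bar u))$, not full measure in a fixed neighborhood. Theorem 2 gives no a priori rate, and it does not cover parameters that accumulate at one. Finally, the step matrices in Theorem 1 become very ill-conditioned, and we make no claim about the accuracy attainable in fixed precision.

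## 6 Summary

We have shown that neither uniform linear independence nor convergence of $B_k$ to $F'(\bar u)$ is needed to obtain the Jacobian from a run. For Broyden's method, under the stated conditions on the second derivative and for typical data close to a regular root and its Jacobian, the last $d$ secant pairs yield it with doubly exponentially decreasing error. For prescribed parameters bounded away from one, suitably selected pairs yield it for almost all such data. If $n-d$ linear equations are initialized exactly and satisfied at the start, the Jacobian is recovered on the subspace $\mathcal S$, which is all that the run can determine beyond the given rows.
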